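# The Optimal Wall-clock Complexity of Parallel Analog In-memory Training: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog in-memory computing (AIMC) accelerator multiplies a vector by an $N\times N$ matrix in one clock cycle, but needs about $N$ cycles to overwrite that matrix. Data parallelism is therefore usually set aside in analog training, and existing theory covers a single pipeline. This paper determines how fast training can become when pipeline, data and tensor parallelism are combined. Consider an $M$-stage network with $P$ accelerators per stage, an $L$-smooth non-convex loss, initial gap $\Delta$ and gradient variance $\sigma^2$. Up to polylogarithmic factors, the minimax number of cycles needed to reach $\|\nabla f\|^2\le\varepsilon$ is
$$\frac{L\Delta}{\varepsilon}\Big(M+\frac{B_*}{P}+\sqrt{\frac{B_*\min\{B_*,N\}}{P}}\Big),\qquad B_*=\frac{\sigma^2}{\varepsilon}.$$
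Thus the speedup can be linear only up to $P\approx B_*/N$, and it follows a square-root law from there until the pipeline latency dominates. The upper bound holds on asymmetric devices, with no asymptotic error and no logarithmic loss. The lower bound holds for every randomized algorithm that computes its forward products in memory, even with symmetric devices, free communication and an unlimited digital controller. It requires only polylogarithmic width.

## I. Introduction

Large deep neural networks (DNNs) are trained on many accelerators at once, so a new kind of training hardware has to scale out. AIMC accelerators store weights as conductances in a crossbar and perform matrix-vector multiplications (MVMs) where the weights reside [2]. This paper studies how the training time falls as such accelerators are added.

**Fast products, slow writes.** In one cycle, a crossbar performs either one MVM or one rank-one update. This suits single-sample SGD, whose gradient has rank one in each layer. It is less suited to parallel training, where every replica must absorb what all the others have learned.

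**One pipeline.** Wu et al. [1] argue that the cost of copying weights makes data parallelism impractical. They analyze an asynchronous pipeline with one accelerator per stage. It needs $O(\sigma^2\varepsilon^{-2}+M^3\varepsilon^{-1})$ cycles to come within $\varepsilon$ of an error floor caused by asymmetric updates.

**Many pipelines.** A full pipeline still processes only $O(1)$ samples per cycle. Any further gain requires several accelerators per stage, which leads to the question:

> *How much faster can analog training become with more accelerators?*

Let $K_*:=L\Delta/\varepsilon$ and $B_*:=\sigma^2/\varepsilon$, the number of steps and the batch size of well-tuned mini-batch SGD. We show that the optimal training time is
$$\mathcal T:=K_*\Big(M+\frac{B_*}{P}+\sqrt{\frac{B_*\min\{B_*,N\}}{P}}\Big).\tag{1}$$

To see where (1) comes from, keep $R$ replicas of each layer and store each replica as a sum of $Q$ crossbars, so that $P\approx RQ$. Processing a batch takes $B_*/R$ cycles. Its gradient has rank at most $\min\{B_*,N\}$, so writing it takes $\min\{B_*,N\}/Q$ cycles. Balancing these costs gives (1). Most of the work lies in proving that no other strategy does better.

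### A. Main results

There are three technical challenges. **T1)** The bias of an analog update can have full rank, whereas a crossbar can be corrected only by rank one per cycle. **T2)** An algorithm may run asynchronously, encode its updates, let replicas differ, and choose the crossbars for a sample after seeing its input. **T3)** The hard objective must be a network with rank-one sample gradients. It must also stay hard for far more than $N$ cycles, during which every crossbar can be rewritten many times.

| Scheme | Accelerators per stage | Error floor | Clock cycles |
|---|---|---|---|
| `Analog-SGD-AP` [1] | $1$ | yes | $O(\sigma^2\varepsilon^{-2}+M^3\varepsilon^{-1})$ |
| `Analog-SGD-Grid` [Thm. 1] | $P\ge3$ | no | $O(\mathcal T)$ |
| Any algorithm [Thm. 2] | $P\ge1$ | – | $\tilde\Omega(\mathcal T)$ |
| Any algorithm with $O(1)$ crossbars per product [Thm. 2] | $P\ge1$ | – | $\tilde\Omega(K_*\min\{B_*,N\})$ |
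| Digital SGD with free weight copying | $P\ge1$ | no | $O(K_*(M+B_*/P))$ |

*Table I. Wall-clock complexities. The first row hides constants that depend on the network.*

The contributions are as follows. **C1)** We give an algorithm that reaches accuracy $\varepsilon$ in $O(\mathcal T)$ cycles on the asymmetric devices of [1]. **C2)** We prove a matching lower bound for all in-memory algorithms, which is the main result. **C3)** We make the obstruction to data parallelism precise. When $B_*\le N$, plain replication gives at most a polylogarithmic speedup in the worst case, while splitting the replicas gives a speedup of $\sqrt P$.

### B. Prior art

Related work falls into three groups.

**Analog training.** Tiki-Taka [3] and its analyses and successors [4]–[6] reduce the update bias with an auxiliary array. Sums of tiles are used in [7] to increase precision. These works train one copy of the model, and some allow more general devices than our upper bound does. We borrow the auxiliary array from [3] and empty it by the greedy rule of Dietz and Sleator [8].

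**Parallel training.** Our layout combines synchronous pipelining [9], tensor parallelism [10] and the broadcast of outer-product factors [11]. Stale pipelines are analyzed in [1], [12]. For deterministic problems and span-restricted algorithms, Colin et al. [13] proved the lower bound corresponding to the term $MK_*$.

The closest lower bound is Tyurin's [14]; see also [15]. For zero-respecting methods with random sparsification, he shows that the cost of sending the model to the workers essentially does not decrease with their number. Our statement on plain replication is an in-memory counterpart. His workers evaluate whole gradients, so the trade-off between $R$ and $Q$ does not arise there. Counting what a processor can receive in a short time window is a classical idea for matrix multiplication [16].

**Non-convex lower bounds.** We use chains of hidden directions [17], Bernoulli gating [18] and a hidden valley in a sloped landscape [19]. Gradient descent was recently shown to be optimal already in fixed dimension [20], [21], so we claim no novelty for low-dimensional hardness itself. Our construction serves to force a fresh high-rank matrix into the crossbars at every step.

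## II. Analog Training with Many Accelerators

This section describes the network, the hardware, the class of algorithms and the proposed method. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry. The letter $C$ denotes absolute constants.

### A. Training problem and back-propagation

The weights are $W=(W^{(1)},\dots,W^{(M)})$ with $W^{(m)}\in\mathbb R^{N\times N}$. For a sample $\xi$, let
$$x^{(m)}=g^{(m)}(z^{(1)},\dots,z^{(m-1)};\xi),\quad z^{(m)}=W^{(m)}x^{(m)},\quad f(W;\xi)=\ell(z^{(1)},\dots,z^{(M)};\xi).\tag{2}$$
This includes the networks of [1] and allows skip connections. The objective is $f(W)=\mathbb E_\xi f(W;\xi)$. Back-propagation uses one transposed MVM per stage and gives $\nabla_{W^{(m)}}f(W;\xi)=\delta^{(m)}\otimes x^{(m)}$, where $\delta^{(m)}$ is the backward signal.

### B. Non-ideal update

An accelerator stores a matrix $A\in[-\tau,\tau]^{N\times N}$. In each cycle it performs at most one operation: a product $Ax$, a product $A^\top x$, or the update [1], [4]
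$$A\leftarrow A+D-\tfrac1\tau|D|\odot A,\qquad D=u\otimes v,\quad\|D\|_\infty\le\tau.\tag{3}$$
Entrywise, (3) is the map $\mathcal U(a,b)=a+b-|b|a/\tau$ from $[-\tau,\tau]^2$ to $[-\tau,\tau]$. It satisfies
$$\mathcal U(a,0)=a,\qquad|\mathcal U(a,b)-\mathcal U(a',b')|\le|a-a'|+2|b-b'|.\tag{4}$$
The symmetric rule that clips $a+b$ to $[-\tau,\tau]$ also satisfies (4).

One row or column can be read by an MVM with a basis vector. It can then be *overwritten* by a single update. Indeed, for $a,a'\in(-\tau,\tau)$, the increment $(a'-a)/(1-\operatorname{sign}(a'-a)\,a/\tau)$ has magnitude less than $\tau$ and moves $a$ to $a'$.

### C. In-memory training algorithms

Each stage has $P$ accelerators. A controller with unlimited memory, computation and randomness chooses their operations. Communication is free. The initial contents may depend on the starting point $W_0$ and on the known problem parameters. Three rules apply.

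- **(R1)** Samples are independent. Each makes one forward pass through the stages in order, advancing by at most one stage per cycle.
- **(R2)** The input $x^{(m)}$ is revealed in the cycle in which the sample advances to stage $m$. The controller then chooses a nonempty set $\mathcal S$ of that stage's accelerators and gains $c_i\in[-1,1]$. These accelerators spend the cycle computing
$$z^{(m)}=\sum_{i\in\mathcal S}c_iA_ix^{(m)}.\tag{5}$$
- **(R3)** At the end of the cycle in which a sample passes stage $M$, the sample is *complete*. The controller receives the value of $\ell$ and the first derivatives of $\ell$ and the $g^{(m)}$ along that pass. It has no other access to these functions.

At the end, the controller outputs any point $\hat W$. The rules allow asynchronous schedules, stale weights, local updates, compression, arbitrary optimizers and input-dependent routing.

### D. Analog SGD on a grid

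**Buffered pairs.** A *pair* consists of a main array and an initially zero buffer. Its value is their sum. It also keeps digital row loads $l_i$ and column loads $l'_j$, initially zero. A nonzero increment $D=u\otimes v$ is added in $O(1)$ cycles:

1. Apply (3) to the buffer. Increase each $l_i$ by $\|D\|u_i^2/\|u\|^2$ and each $l'_j$ by $\|D\|v_j^2/\|v\|^2$.
2. Take a row of largest load. Overwrite it in the main array by the sum of the two arrays' rows, overwrite it in the buffer by zero, and reset its load. Do the same for a column of largest load.

**The algorithm.** `Analog-SGD-Grid` keeps $R$ identical replicas. In round $k$, each replica runs $B/R$ samples through a synchronous pipeline at the current weights $W_k$. A sample gradient $g$ defines the increment $-g/(LB)$. The increments are written in one of two ways.

*Case I: $B_*\le N$.* Take $R=Q=\lfloor\sqrt{P/2}\rfloor$. Each layer of each replica is the sum of $Q$ pairs, initialized to $W_0^{(m)}/Q$. After the batch, the increments produced by replica $q$ are added to pair $q$ of every replica.

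*Case II: $B_*>N$.* Take $R=\lfloor\min\{P/3,\sqrt{PB_*/(3N)}\}\rfloor$ and $Q=\lfloor P/(3R)\rfloor$. Split the columns into $Q$ blocks of size at most $\lceil N/Q\rceil$. For each block, a replica has one array for the weights and one pair that accumulates its own increments restricted to that block. After the batch, the blocks are processed in parallel, one column at a time. The $R$ accumulated columns are read and summed, the sum is added to every replica's weights by overwriting, and the accumulators are cleared. Their loads are then reset.

Let $K=\lceil100K_*\rceil$, and let $B$ be the least positive multiple of $R$ with $B\ge10100B_*$. The algorithm stops at a uniformly random $k\in\{0,\dots,K-1\}$ and outputs $W_k$. Apart from evaluating activations and losses, it uses $O(N)$ digital operations per accelerator and cycle.

## III. Convergence & Wall-clock Analysis

This section states the two bounds, outlines the proof of the lower bound, and derives the scaling law.

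### A. Assumptions

**Assumption 1 (Objective).** The function $f$ is $L$-smooth, and $f(W_0)-f^*\le\Delta$ with $f^*=\inf f$.

**Assumption 2 (Noise).** Sample gradients are unbiased, and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2$ for all $W$.

The upper bound also needs the weights to fit into the devices.

**Assumption 3 (Dynamic range).** At least one of the following holds:

(a) the iterates satisfy $\|W_k\|_\infty+200\sqrt{\Delta/L}\le\tau$;

(b) $\|W_0\|_\infty+231\Delta/\sqrt\varepsilon\le\tau$.

Condition (a) is the bounded-saturation assumption of [1] with an explicit margin that does not depend on $\varepsilon$ or $N$. Condition (b) assumes nothing about the trajectory.

### B. Upper and lower bounds

We first show that a pair has only second-order bias, with a constant independent of the width.

**Lemma 1 (Bias of a pair).** *Add rank-one matrices $D_1,D_2,\dots$ to a pair, where $\Sigma:=\sum_t\|D_t\|^2<\tau^2/4$. Suppose that the main array stays in $(-\tau,\tau)$. Then addition $t$ changes the value of the pair by $D_t+E_t$, where*
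$$\sum_t\|E_t\|\le2\Sigma/\tau .$$
*Moreover, the entries of the buffer never exceed $2\sqrt\Sigma$ in magnitude.*

**Theorem 1 (Upper bound).** *Let $P\ge3$ and $\varepsilon\le L\Delta$. Under Assumptions 1–3, `Analog-SGD-Grid` runs for $O(\mathcal T)$ cycles on the devices (3). Its output satisfies $\|\nabla f(\hat W)\|^2\le\varepsilon$ with probability at least $0.9$.*

The proofs are in Appendices A and B. For the lower bound, define
$$\Lambda:=\log\big(e+MNP+K_*+B_*+L\tau/\sqrt\varepsilon\big).$$

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that the following holds whenever $M\ge2$, $P\ge1$, $K_*\ge C$ and $N\ge C\Lambda^2$. Let the devices follow any rule $\mathcal U:[-\tau,\tau]^2\to[-\tau,\tau]$ satisfying (4). Consider an algorithm obeying (R1)–(R3) such that either*

*(i) it runs for at most $\Lambda^{-C}\,\mathcal T$ cycles; or*

*(ii) every product (5) has $|\mathcal S|\le Q$, and it runs for at most $\Lambda^{-C}K_*\min\{B_*,N\}/Q$ cycles.*

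*Then there is a network (2), satisfying Assumptions 1–2 with $W_0=0$, on which $\Pr(\|\nabla f(\hat W)\|^2\le\varepsilon)\le0.1$.*

### C. Proof sketch of Theorem 2

The full proof is in Appendices C–E. Logarithmic factors are suppressed here.

**(Step I) A chain of hidden matrices.** We build a loss containing about $K_*$ *cells*, which must be solved in order. A cell hides two random matrices $U,V$ of rank $n\approx\min\{B_*,N\}$. A sample with input $x$ reveals $Vx$ only if its forward product reproduces $Ux$, and even then only with probability $p\approx n/B_*$. Reproducing $Vx$ opens the next cell. Inputs are fresh, so about $n$ values of $V$ must be revealed first. This takes about $B_*$ samples that reproduce $Ux$.

**(Step II) A random matrix is hard to approximate.** Let $N'=\lfloor N/2\rfloor$, and let $x$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. A *matrix key* is $U=O/\sqrt n$, where $O\in\mathbb R^{N'\times n}$ is a uniformly random matrix with orthonormal columns. Thus $\|Ux\|=1$.

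**Lemma 2 (Approximating a matrix key).** *Let $8\le n\le N/5$. For every fixed measurable map $\varphi$,*
$$\Pr_U\Big(\Pr_x\big(\|\varphi(x)-Ux\|\le0.6\big)\ge2e^{-n/20}\Big)\le e^{-Nn/400}.$$

**(Step III) Recent information needs many crossbars.** In $w$ cycles, $k$ crossbars receive $O(kwN)$ numbers. If $kw\ll n$, the outer bound in Lemma 2 survives a union bound over all possible writes. The inner bound survives a union bound over all routing decisions. So within $w$ cycles of first encountering $U$, reproducing $Ux$ requires about $n/w$ crossbars per sample.

**(Step IV) Counting operations.** Solving a cell within $w$ cycles therefore requires $Pw\gtrsim B_*\max\{1,n/w\}$. Equivalently, $w\gtrsim B_*/P+\sqrt{B_*n/P}$. Entering the next cell takes another pass through the $M$ stages. Summing over the cells gives (1).

### D. Optimal wall-clock complexity

Combining the two theorems gives the scaling law.

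**Corollary 1 (Square-root law).** *Let $M\ge2$, $P\ge3$, $K_*\ge C$, $N\ge C\Lambda^2$, $W_0=0$ and $\tau\ge231\Delta/\sqrt\varepsilon$. Consider the least number of cycles in which an in-memory algorithm on the devices (3) reaches accuracy $\varepsilon$, with probability at least $0.9$, on every network satisfying Assumptions 1–2. This number lies between $\Lambda^{-C}\mathcal T$ and $C\mathcal T$.*

Suppose $M\le\min\{B_*,N\}$, and ignore logarithms. There are three regimes.

| Accelerators per stage | Optimal time | Scaling |
|---|---|---|
| $P\le B_*/N$ | $K_*B_*/P$ | linear |
| $B_*/N\le P\le B_*\min\{B_*,N\}/M^2$ | $K_*\sqrt{B_*\min\{B_*,N\}/P}$ | square root |
| larger $P$ | $K_*M$ | no further gain |

With free copying, $B_*/M$ accelerators per stage suffice to reach the time $K_*M$. In memory, when $B_*\le N$, the square of that number is necessary and sufficient. Since the optimal algorithm is synchronous, asynchrony improves the worst case by at most a polylogarithmic factor.

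> **Takeaway.** Analog training can scale beyond one pipeline. In the middle regime, halving the training time requires four times as many accelerators.

## IV. Conclusions and Limitations

This paper characterizes the worst-case wall-clock complexity of parallel analog training, up to polylogarithmic factors. The square-root law comes from the rate at which crossbars can be written, and it persists on symmetric devices.

The upper bound uses the idealized devices of [1], with a common known $\tau$, exact reads and continuous increments. The two bounds are shown to match under Assumption 3(b); for smaller $\tau$, the hard network need not have a solution within the dynamic range. That network uses skip connections and has two active layers, so the other stages contribute only latency. The model dedicates accelerators to stages, and it excludes reusing a sample or mixing several samples in one product. We have not optimized the logarithmic exponent or run experiments.

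# Supplementary

## Appendix A. Proof of Lemma 1

Let $A$ be the buffer and $g_t=\|D_t\|$. We claim that $|A_{ij}|\le(l_i+l'_j)/2$ always holds. In step 1, $|A_{ij}|$ grows by at most
$$|D_{ij}|\le\frac{\|D\|}{2}\Big(\frac{u_i^2}{\|u\|^2}+\frac{v_j^2}{\|v\|^2}\Big).$$
In step 2, a load is reset only when its row or column has been cleared. This proves the claim.

Let $m_t$ and $m'_t$ be the largest row and column loads after step 1 of addition $t$. Step 1 adds a total of $g_t$ to the row loads, so it increases $\sum_il_i^2$ by at most $2m_tg_t$. Step 2 decreases that sum by $m_t^2$. The sum starts at zero and stays nonnegative, so
$$\sum_tm_t^2\le2\sum_tm_tg_t .$$
By Cauchy–Schwarz, $\sum_tm_t^2\le4\Sigma$ and $\sum_tm_tg_t\le2\Sigma$. The same bounds hold for $m'_t$. In particular, $\|A\|_\infty\le2\sqrt\Sigma$.

Step 2 preserves the value of the pair. Hence $E_t=-|D_t|\odot A/\tau$, and $\|E_t\|\le g_t(m_t+m'_t)/(2\tau)$. Summing over $t$ finishes the proof. ∎

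## Appendix B. Proof of Theorem 1

**Running time.** In Case I, each stage uses $2RQ\le P$ accelerators. A round takes $O(M+B/R)=O(M+B_*/\sqrt P)$ cycles.

In Case II, each stage uses $3RQ\le P$ accelerators, and a round takes $O(M+B/R+N/Q)$ cycles. Here
$$B/R=O\big(1+B_*/P+\sqrt{B_*N/P}\big),\qquad N/Q\le6NR/P=O\big(\sqrt{B_*N/P}\big).$$
The total is $O(\mathcal T)$ in both cases.

**The recursion.** We first analyze the process without range limits, in which every overwrite succeeds. At the end we check that it stays in range.

The replicas remain identical, because their weight arrays receive identical operations. Let $g_{k,i}$ be the sample gradients of round $k$, let $\bar g_k$ be their mean, and put $\nabla_k=\nabla f(W_k)$. Define
$$\Sigma_k=\sum_{k'\le k}\sum_i\|g_{k',i}\|^2/(LB)^2.$$
Squared norms add over layers and column blocks. So whenever $\Sigma_k<\tau^2/4$, Lemma 1 gives
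$$W_{k+1}=Y_k+e_k,\qquad Y_k:=W_k-\bar g_k/L,\qquad\sum_{k'\le k}\|e_{k'}\|\le2\Sigma_k/\tau.\tag{6}$$
By smoothness,
$$f(Y_k)\le f(W_k)-\frac{\|\nabla_k\|^2}{2L}+\frac{\|\bar g_k-\nabla_k\|^2}{2L}.\tag{7}$$

**A good event.** Order the samples round by round. Let $X_r$ be the running sum of $(g_{k,i}-\nabla_k)/B$ over the samples of replica $r$. Over the $K$ rounds, consider
$$\sum_k\|\bar g_k-\nabla_k\|^2,\qquad\frac1{B^2}\sum_{k,i}\|g_{k,i}-\nabla_k\|^2,\qquad\max_{\text{time}}\sum_r\|X_r\|^2 .$$
Their expectations are at most $K\sigma^2/B$, $K\sigma^2/B$ and $4K\sigma^2/B$, the last by Doob's inequality. Since $K\sigma^2/B\le L\Delta/100$, all three are at most $L\Delta$ with probability at least $0.94$. We work on this event and put $r_0=\sqrt{\Delta/L}$. Assumption 3 gives $\tau\ge200r_0$.

**Descent.** We prove by induction that
$$f(W_k)-f^*+\frac1{2L}\sum_{k'<k}\|\nabla_{k'}\|^2\le2\Delta.\tag{8}$$
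Suppose (8) holds up to $k$. Since $\|\nabla f\|^2\le2L(f-f^*)$, we have $\sum_{k'\le k}\|\nabla_{k'}\|^2\le4L\Delta$. Therefore
$$\Sigma_k\le2L^{-2}(L\Delta+4L\Delta)=10r_0^2,$$
and the errors in (6) sum to at most $r_0/10$.

By (7), $f(Y_{k'})-f^*\le2.5\Delta$ for $k'\le k$, so $\|\nabla f(Y_{k'})\|\le\sqrt{5L\Delta}$. Hence
$$\sum_{k'\le k}\big(f(W_{k'+1})-f(Y_{k'})\big)\le\sqrt{5L\Delta}\,\frac{r_0}{10}+\frac L2\,\frac{r_0^2}{100}\le\frac\Delta4 .$$
Adding (7) over $k'\le k$ bounds the left side of (8) at $k+1$ by $\Delta+\Delta/2+\Delta/4$. This completes the induction.

It follows that $K^{-1}\sum_{k<K}\|\nabla_k\|^2\le0.04\varepsilon$. A uniformly random iterate thus fails with conditional probability at most $0.04$.

**Range.** By (6) and Cauchy–Schwarz,
$$\|W_k-W_0\|\le(3\sqrt K+0.1)r_0\le31\Delta/\sqrt\varepsilon .$$
So on the good event, Assumption 3(b) implies the inequality in 3(a).

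Within a round, the value of a pair moves by at most $(\|\nabla_k\|+2\sqrt{L\Delta})/L+r_0/10\le4.1r_0$. In Case II it starts the round at zero. In Case I, all pairs of a layer have received the same multiples of the true gradients. Any two therefore differ by at most $2.1r_0$ at the start of a round, and each is within $2.1r_0$ of $W_k^{(m)}/Q$.

The buffers are bounded by $2\sqrt{10}\,r_0$, and $\|W_{k+1}-W_k\|\le3.1r_0$. Every entry stored in round $k$ is thus at most $\|W_k\|_\infty+13r_0<\tau$ in magnitude. Every increment has norm at most $\sqrt{10}\,r_0<\tau$. By induction on $k$, the hardware follows the analyzed process. ∎

## Appendix C. Useful Facts and Proof of Lemma 2

**(F1)** *Let $\omega$ be uniform on a centered sphere of radius $\rho\ge1/\sqrt2$ in a subspace of dimension $D$. Then $\Pr(\|\omega-z\|\le0.6)\le e^{-D/8}$ for every $z$.*

We may project $z$ onto the subspace, and the event is empty if the projection is zero. Otherwise the event implies
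$$2\langle\omega,z\rangle\ge\rho^2-0.36+\|z\|^2\ge2\|z\|\sqrt{\rho^2-0.36}.$$
So the cosine between $\omega$ and $z$ is at least $\sqrt{0.28}$. The cap on which this cosine is at least $t$ has measure at most $e^{-Dt^2/2}$ [22, Lemma 2.2].

Now let $8\le n\le N/5$, and let $E\subset\mathbb R^n$ be a subspace of dimension $m\le n/8$. Call $x$ *new for $E$* if its projection onto $E$ has squared norm at most $n/2$.

**(F2)** *A random $x$ fails to be new for $E$ with probability at most $e^{-n/20}$.*

Represent $x$ as a normalized Gaussian vector. The probability is that of $\chi^2_m>\chi^2_{n-m}$ for independent chi-squared variables. It is at most
$$\mathbb E\,e^{(\chi^2_m-\chi^2_{n-m})/4}=2^{m/2}(3/2)^{-(n-m)/2}\le e^{-n/8}.$$

**(F3)** *If $x$ is new for $E$, then conditionally on $U|_E$ we have $\Pr(\|Ux-z\|\le0.6)\le e^{-N/20}$ for every $z$.*

Conditionally, $Ux$ is a known vector plus a uniform point on a sphere of radius at least $1/\sqrt2$ in $(UE)^\perp$. That space has dimension $N'-m\ge0.4N$, so (F1) applies.

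*Proof of Lemma 2.* Let $\pi(U)$ be the inner probability, and let $m=\lfloor n/8\rfloor\ge n/16$. Draw independent inputs $x_1,\dots,x_m$. Consider the event that every $x_i$ is new for the span of its predecessors and satisfies $\|\varphi(x_i)-Ux_i\|\le0.6$.

Given $U$, this event has probability at least $(\pi(U)-e^{-n/20})_+^m$, by (F2). Given the inputs, it has probability at most $e^{-Nm/20}$, by (F3). Therefore
$$\Pr\big(\pi(U)\ge2e^{-n/20}\big)\le e^{(n-N)m/20}\le e^{-Nm/25}\le e^{-Nn/400}.\qquad∎$$

## Appendix D. Construction of the Hard Network

### 1. Building blocks

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\chi'<0$ on $(0,1)$. Let $\Psi(s)=\int_0^s(1-\chi)$, so that $(s-1)_+\le\Psi(s)\le s_+$. For a vector $y$, define
$$\beta(y)=\chi(6\|y\|-1),\quad\bar\beta(y)=\chi(6\|y\|-2),\quad\Phi(y)=\frac1{1+\|y\|^2},\quad\psi(y)=\Psi(\|y\|-1).$$
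Their gradients and Hessians are bounded by absolute constants in every dimension. We have $\beta=1$ for $\|y\|\le1/6$. If $\beta>0$, then $\|y\|<1/3$ and $\bar\beta=1$. Both $\beta$ and $\bar\beta$ vanish for $\|y\|\ge1/2$.

Let $\|u\|=1$ and $\rho=\|y-u\|$. Since $\psi$ is convex and $\psi(u)=0$,
$$\langle\nabla\psi(y),y-u\rangle\ge\psi(y)\ge(\rho-3)_+ .$$
Hence, for $\kappa\ge1/2$ and $c_0=1/289$,
$$\langle\nabla\psi(y)-\kappa\nabla\Phi(y-u),\,y-u\rangle\ge(\rho-3)_++\frac{\rho^2}{(1+\rho^2)^2}\ge c_0\min\{\rho,\rho^2\}.\tag{9}$$
Set $\gamma=c_0/1000$.

**Definition (Lock).** A *lock* of height $H\ge1$ and curvature $S\ge1$ is a triple $(r,h,a)$ of nonnegative smooth functions with the following properties:

- their Hessians have operator norm at most $S$;
- $r(0)\le H$, $h\le2H$ and $a\le H$;
- for every $\alpha\in[0,1]$, $\|\nabla(r-h-\alpha a)(v)\|\le\gamma$ implies $a(v)\ge H/2$.

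The function $r$ will be public. The reward $h$ and the signal $a$ will depend on hidden *keys*.

### 2. One cell

Fix $1\le n\le N/5$ and $p\in(0,1]$. A sample is $\xi=(x,\zeta)$, where $x$ is uniform on the sphere of radius $\sqrt n$ and $\zeta\sim\mathrm{Bernoulli}(p)$ is independent of $x$. The variables are $X',X''\in\mathbb R^{N'\times n}$. Write $z'=X'x$ and $z''=X''x$. For matrix keys $U,V$, listed in this order, define
$$\begin{aligned}
r&=\psi(z')+\psi(z''),\\
h&=\tfrac\zeta p\big[\Phi(z'-Ux)+\bar\beta(z'-Ux)\,\Phi(z''-Vx)\big],\\
a&=\tfrac\zeta p\,\bar\beta(z''-Vx).
\end{aligned}\tag{10}$$

**Lemma 3 (Cell).** *For all keys $U,V$, the expectations of (10) form a lock of height $1$ and curvature $O(1)$.*

*Proof.* The size bounds are immediate. The Hessian bounds follow from $\mathbb E\|Xx\|^2=\|X\|^2$.

For any matrix $Z$,
$$\mathbb E\|Zx\|^4=\tfrac n{n+2}\big(\|Z\|^4+2\|Z^\top Z\|^2\big)\le3\|Z\|^4 .$$
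By the Paley–Zygmund inequality, $\Pr(\|Zx\|\ge\|Z\|/2)\ge3/16$.

Suppose the gradient of $\mathbb E(r-h-\alpha a)$ has norm at most $\gamma$. Average out $\zeta$, and differentiate in $X'$ along $Z=X'-U$. The term containing $\bar\beta$ contributes nonnegatively, so (9) gives
$$\gamma\|Z\|\ge\tfrac{3c_0}{64}\min\{\|Z\|,\|Z\|^2\}.$$
Thus $\|Z\|\le1/30$. By Markov's inequality, $\bar\beta(Zx)=1$ with probability at least $0.99$.

Next differentiate in $X''$ along $Z'=X''-V$. Every contribution is nonnegative. With probability at least $3/16-0.01\ge1/6$, both $\bar\beta(Zx)=1$ and $\|Z'x\|\ge\|Z'\|/2$ hold. By (9),
$$\gamma\|Z'\|\ge\tfrac{c_0}{24}\min\{\|Z'\|,\|Z'\|^2\}.$$
So $\|Z'\|\le1/30$, and $\mathbb Ea\ge0.99$. ∎

### 3. Placing locks in sequence

Let $(r,h_i,a_i)$, $1\le i\le b$, be locks of height $H$ and curvature $S$. They share the variable $v$ and the function $r$. Introduce new variables $H\cdot(s,y_0,y_1)$, with a *clock* $s\in\mathbb R$ and two *registers* $y_0,y_1\in\mathbb R^d$.

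Take unit vectors $u_1,\dots,u_{b+1}\in\mathbb R^d$, called *vector keys*. Let $\beta_i,\bar\beta_i,\Phi_i$ denote $\beta,\bar\beta,\Phi$ evaluated at $y_{i\bmod2}-u_i$, and let $\rho_i$ be the norm of this vector. Define
$$\omega_1=\chi(s-6),\qquad\omega_i=\chi(s-6i)-\chi(s-6i+6)\quad(2\le i\le b+1),$$
$$\theta_0=\chi(s-2),\qquad\theta_i=\chi(|s-6i|-2)\quad(1\le i\le b+1).$$
At any $s$, at most two of the $\omega_i$ and at most one of the $\theta_i$ are nonzero. Also $\omega_i\ge0$ and $\sum_i\omega_i=\chi(s-s_*)$, where $s_*=6(b+1)$. Put
$$I=\sum_i\omega_i\beta_i,\qquad\Xi_0=\Phi_1,\qquad\Xi_{b+1}=\bar\beta_{b+1}\Phi_{b+1},$$
$$\Xi_i=\bar\beta_i\,\frac{h_i(v)+\Phi_{i+1}a_i(v)}H+\bar\beta_{i+1}\Phi_i\quad(1\le i\le b).$$
Then $0\le\Xi_i\le4$. With a large absolute constant $G$ and $H^+=15GbH$, set
$$\begin{aligned}
r^+&=r(v)+H\big[G(2\Psi(s)-s+1)+\psi(y_0)+\psi(y_1)\big],\\
h^+&=H\Big[2G\Psi(s)I+\sum_{i=0}^{b+1}\theta_i\Xi_i\Big],\\
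a^+&=H^+\chi(|s-s_*|-1)\,\beta_{b+1}.
\end{aligned}\tag{11}$$
Informally, the clock moves forward only while a register holds the current key. Opening lock $i$ pulls the other register toward the next key.

**Lemma 4 (Composition).** *If $b\le2H$, then for all vector keys, (11) is a lock of height $H^+$ and curvature $O(S)$.*

*Proof.* **Size and curvature.** All three functions are nonnegative, and $a^+\le H^+$. Moreover, $r^+(0)\le(1+G)H\le H^+$ and $h^+\le H[2G(6b+7)+4]\le2H^+$.

Each derivative in a new variable contributes a factor $1/H$. The terms not involving $v$ therefore have Hessian $O(b/H)=O(1)$. Apart from $r(v)$, each remaining term is $h_i$ or $a_i$ times a bounded factor with gradient $O(1/H)$ and Hessian $O(1/H^2)$. A nonnegative $S$-smooth function bounded by $2H$ has gradient norm at most $2\sqrt{SH}$. So these terms have Hessian $O(S)$. Only $O(1)$ terms are active near any point.

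**A pull rule.** Suppose $F=r^+-h^+-\alpha a^+$ has gradient norm at most $\gamma$ at some point. Then the derivatives of $F/H$ in $s,y_0,y_1$ have norm at most $\gamma$. The clock derivative is
$$F_s=G\big[2\Psi'(s)(1-I)-1-2\Psi(s)\,\partial_sI\big]-\sum_i\theta_i'\Xi_i-\alpha\,\partial_sa^+/H .$$

For $|s-6i|\le3$, only the keys $u_i,u_{i+1}$ of this level can appear, and they use different registers. For $s\le3$, only $u_1$ appears. Both $h^+$ and $a^+$ are nonincreasing in each $\rho_j$. So for a key $u_j$ that appears, every term of $F$ has a nonnegative derivative in the direction $y_{j\bmod2}-u_j$. By (9), we obtain:

$(\ast)$ *If $\Phi_j$ has coefficient at least $1/2$ in $h^+/H$, then $\rho_j\le\gamma/c_0$, and hence $\beta_j=1$.*

**Five ranges of the clock.**

1. *$s\le2$.* Here $\theta_0=1$, so $(\ast)$ gives $\beta_1=1$. Then $F_s=-G$, a contradiction.

2. *$|s-6i|\le2$ with $1\le i\le b$.* Here $\theta_i=1$. If $\beta_i>0$, then $\bar\beta_i=1$ and $\nabla_vF=\nabla(r-h_i-\Phi_{i+1}a_i)$. The lock property gives $a_i\ge H/2$, and $(\ast)$ gives $\beta_{i+1}=1$. If $\beta_{i+1}>0$, then $(\ast)$ gives $\beta_i=1$. Thus $\beta_i=\beta_{i+1}\in\{0,1\}$. Since $\omega_i+\omega_{i+1}=1$, we get $F_s=\pm G$, a contradiction.

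3. *$6i-4<s<6i-2$ with $1\le i\le b+1$.* Here $I=\beta_i$, $\Psi\ge1$, and $|F_s-G(1-2\beta_i)|\le4\|\chi'\|_\infty$. For large $G$, this forces $\beta_i\in[1/4,3/4]$. The derivative of $F/H$ in the unit direction away from $u_i$ is then at least $12G\min\{|\chi'(t)|:\chi(t)\in[1/4,3/4]\}$. For large $G$ this exceeds $\gamma$, a contradiction.

4. *$s>s_*+2$.* Here $F_s\ge G-4\|\chi'\|_\infty>\gamma$, a contradiction.

5. *$|s-s_*|\le2$.* If $\beta_{b+1}=0$, then $F_s=G$. So $\beta_{b+1}>0$, and $(\ast)$ gives $\beta_{b+1}=1$. Now $F_s\le-G$ for $s<s_*-1$, and $F_s\ge G$ for $s>s_*+1$. Hence $|s-s_*|\le1$ and $a^+=H^+$. ∎

### 4. The network

Define a lock with $T=2^k$ cells recursively. For $k=0$, take one cell. For $k\ge1$, apply (11) to $b=2^{\lceil k/2\rceil}$ copies of the lock with $2^{\lfloor k/2\rfloor}$ cells. The copies share their variables and have independent, uniformly random keys. The new vector keys are also independent and uniform. List the keys in the order
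$$u_1,\ \text{keys of copy }1,\ u_2,\ \text{keys of copy }2,\ \dots,\ u_{b+1}.$$
The height is always at least the number of cells, so $b\le2H$. For $k\ge1$ there are $J=\lfloor\log_2k\rfloor+1$ levels. The final height is $H=(15G)^JT$, and we may take $S=C^{J+1}$.

Choose the largest $k\ge1$ with $3HS\le\gamma^2K_*$, which exists when $K_*$ is large enough. Since $k=O(\Lambda)$,
$$K_*\Lambda^{-O(1)}\le T\le K_* .$$
Take $d=\lfloor N/(3J)\rfloor$, so that all clocks and registers fit into one vector of length $N$. The condition $N\ge C\Lambda^2$ lets us assume that $d/\Lambda$ exceeds any required absolute constant.

Formula (11) is affine in the inner functions. Substituting the sample functions (10) therefore gives a sample version of the final lock, with the correct expectation. Set
$$\lambda=S\sqrt\varepsilon/(\gamma L),\qquad\mu=L\lambda^2/S.$$
The network has $x^{(1)}=e_1$, and $x^{(2)}$ is $x$ padded with zeros. The later inputs are zero. The variables added by all $J$ levels are read from $z^{(1)}/\lambda$. The vectors $z',z''$ are two blocks of $z^{(2)}/\lambda$. The loss is the sample version of $\ell=\mu(r-h)$.

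A sample *hits* a vector key if the register assigned to that key is within distance $1/2$ of it. It hits $U$ if $\|z'-Ux\|\le1/2$, and it hits $V$ if $\|z''-Vx\|\le1/2$. A weight $W$ hits a vector key if $z^{(1)}=W^{(1)}e_1$ does.

**Lemma 5 (Hard network).** *The network has $\nu\le5T$ keys. For all values of the keys, the following hold.*

*(a) Assumption 1 holds with $W_0=0$.*

*(b) Sample gradients are unbiased, with variance at most $C_1\Lambda^2\varepsilon n/p$ for an absolute constant $C_1\ge1$. The variance is zero if $n=p=1$.*

*(c) Key $\nu$ is a vector key, and every $W$ with $\|\nabla f(W)\|^2\le\varepsilon$ hits it.*

*(d) The list of keys contains $T$ disjoint consecutive triples of the form (vector key, $U$, $V$).*

*(e) We can write $h=\sum_{j=0}^\nu h^j$, where $h^j$ depends only on keys of index at most $j+1$. For $j\ge1$, $h^j$ vanishes near any point that does not hit key $j$. For a triple with indices $j,j+1,j+2$,*
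$$h^{j+1}=m\,\zeta\,\bar\beta(z'-Ux)\,\Phi(z''-Vx),$$
*where $m$ depends only on $z^{(1)}$ and keys of index at most $j$.*

*Proof.* The number of keys obeys $\nu^+=b\nu+b+1$. Since $b\ge2$, we have $\nu^++3\le b(\nu+3)$, which gives $\nu\le5T$. Part (d) follows from the ordering.

The objective is $\mu S/\lambda^2=L$ smooth, and its initial gap is at most $3H\mu\le\Delta$. This proves (a).

Since $\mu/\lambda=\sqrt\varepsilon/\gamma$, the lock property with $\alpha=0$ shows that $\|\nabla f(W)\|^2\le\varepsilon$ implies $a>0$. By (11), this requires hitting the last key, which proves (c).

For (b), the part of $r-h$ that depends on the sample consists of $\psi(z')+\psi(z'')$ and the cell functions $h,a$ multiplied by coefficients. Each coefficient is, up to sign, a product of at most $2J+1$ factors. These factors lie in $[0,1]$ and are $O(1)$-Lipschitz. Because of the gates $\theta_i$, at most one cell contributes at any point. The gradient of this part therefore has norm $O((J+\sqrt n)(1+\zeta/p))$. Its second moment is $O(J^2n/p)$, and scaling multiplies this by $\varepsilon/\gamma^2$. If $n=p=1$, then $\zeta=1$ and $x=\pm1$. All building blocks are even, so $f(W;\xi)$ does not depend on $\xi$.

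We prove (e) by induction, using also that $a$ vanishes near points that miss the last key. For a cell, take $h^0,h^1$ to be the two terms of $h$ in (10), and take $h^2=0$. In (11), assign the terms as follows, omitting their clock factors:

- $\Xi_0$ goes to index $0$.
- $\beta_i$, $\bar\beta_i\Phi_{i-1}$ and $\bar\beta_ih_i^0$ go to $u_i$, and $\Xi_{b+1}$ goes to $u_{b+1}$.
- For $j\ge1$, $\bar\beta_ih_i^j$ goes to key $j$ of copy $i$.
- $\bar\beta_i\Phi_{i+1}a_i$ goes to the last key of copy $i$, whose successor is $u_{i+1}$.

Every term has the required dependence and support. The second term of a cell is only ever multiplied by factors $\theta_i\bar\beta_i$ involving earlier keys, which gives the displayed form. ∎

## Appendix E. Proof of Theorem 2

### 1. Parameters

We use a small absolute constant $c>0$, fixed in the proof of Lemma 6, and a large absolute constant $C_2$. Let $B'=B_*/(C_1\Lambda^2)$.

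If $B'<C_2\Lambda$, take $n=p=1$ and $w=0$. Otherwise take $n=\lfloor\min\{B',N/5\}\rfloor$ and $p=n/B'$, so that $n\ge C_2\Lambda-1$. In this case set
$$w=\begin{cases}\Big\lfloor\max\Big\{\dfrac{B'}{64P},\sqrt{\dfrac{cnB'}{64\Lambda P}}\Big\}\Big\rfloor&\text{for part (i)},\\[3mm]
\lfloor cn/(\Lambda Q)\rfloor&\text{for part (ii)}.\end{cases}\tag{12}$$
By Lemma 5, Assumptions 1–2 hold.

We show that an algorithm running for $\bar t=T(M+w)$ cycles succeeds with probability at most $0.1$, averaged over the keys. Some fixed choice of keys then has the same property.

This suffices, because $\bar t\ge\Lambda^{-O(1)}\mathcal T$ in part (i) and $\bar t\ge\Lambda^{-O(1)}K_*\min\{B_*,N\}/Q$ in part (ii). When $B'<C_2\Lambda$, these inequalities follow from $B_*=O(\Lambda^3)$. We also have $w\le B_*$, so $\nu$, $P$ and $\bar t$ are all $e^{O(\Lambda)}$.

### 2. Keys are found in order

Let $\ell_j=\mu(r-\sum_{i<j}h^i)$. It depends only on keys of index at most $j$, and $\ell_{\nu+1}$ is the true loss. Let *run $j$* be the execution in which (R3) is answered using $\ell_j$. All runs share the samples and the algorithm's randomness, and all stop after $\bar t$ cycles.

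Let $t_j$ be the first cycle in which a sample hitting key $j$ completes in run $j$. Put $t_j=\infty$ if there is none, and $t_0=0$.

Let $\mathcal G$ be the event that both of the following hold:

- for every $j$, no sample of run $j$, complete or not, hits a key of index greater than $j$;
- the output of run $\nu-1$ misses key $\nu$.

Run $j$ is independent of the later keys, and it contains at most $P\bar t$ samples. By (F1),
$$\Pr(\mathcal G^c)\le\nu^2(P\bar t+1)e^{-d/8}\le0.05 .$$

On $\mathcal G$, a sample that completes before $t_j$ in run $j$ misses all keys of index at least $j$. By Lemma 5(e), all losses $\ell_{j'}$ with $j'\ge j$ give it the same answer. By induction on the cycle, every run $j'\ge j$ takes the same actions as run $j$ through cycle $t_j$.

In particular, no sample of run $j+1$ has hit key $j+1$ by that cycle, so $t_{j+1}\ge t_j+1$. If key $j+1$ is a vector key, a sample hitting it must enter stage 1 after $t_j$. By (R1),
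$$t_{j+1}\ge t_j+M.\tag{13}$$

### 3. Each cell takes more than $w$ cycles

**Lemma 6 (Time per cell).** *Let $w\ge1$, and let keys $j+1,j+2$ be the matrices $U,V$ of a cell. The probability that $\mathcal G$ holds and $t_{j+2}\le t_j+w<\infty$ is at most $6Pw\,e^{-n/40}$.*

*Proof.* Consider a hybrid run. It answers with $\ell_j$ before cycle $t_j$, and with $\ell_{j+2}$ from the end of cycle $t_j$ onward. On $\mathcal G$, it coincides with run $j+2$. Without any conditioning on $\mathcal G$, the time $t_j$ and the crossbar contents at that time are independent of $(U,V)$.

Call the $w$ cycles after $t_j$ the *window*, and let $k=\lfloor cn/(\Lambda w)\rfloor$. A sample passing stage 2 in the window is *light* if its product (5) uses at most $k$ accelerators. Otherwise it is *heavy*. There are at most $Pw$ such samples in total.

**Light samples miss $U$.** There are no light samples if $k=0$, so assume $k\ge1$. Every update can be written as $\tau\,u\otimes v$ with $u,v\in[-1,1]^N$. Round these vectors and the gains toward zero, to multiples of
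$$\eta=\min\{1,\lambda/(50\tau N^{5/2})\}.$$
Since $\lambda\ge\sqrt\varepsilon/L$, each rounded number has $e^{O(\Lambda)}$ possible values.

By (4), rounding all updates in the window changes each stored entry by at most $4w\tau\eta$. Rounding the gains as well changes each entry of $\sum_{i\in\mathcal S}c_iA_i$ by at most $5kw\tau\eta\le5N\tau\eta$. Since $\|x\|\le\sqrt N$, the vector $z'$ changes by at most $5N^{5/2}\tau\eta/\lambda\le0.1$.

Let $\mathcal F$ be the family of all maps $x\mapsto z'$ obtained from the contents at time $t_j$ by choosing:

- at most $k$ accelerators;
- a rounded gain for each;
- $w$ rounded updates for each, possibly zero.

This family is independent of $U$. Once the updates issued before a given cycle are fixed, only the accelerators and gains remain to be chosen. These choices form a subfamily $\mathcal F'$, which is determined before that cycle's inputs are revealed. For an absolute constant $C_3\ge1$,
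$$|\mathcal F|\le e^{C_3\Lambda Nwk},\qquad|\mathcal F'|\le e^{C_3\Lambda k}.$$
Choose $c=1/(800C_3)$. Then $|\mathcal F|\le e^{Nn/800}$ and $|\mathcal F'|\le e^{n/800}$.

By Lemma 2, except with probability $e^{-Nn/800}$, every $\varphi\in\mathcal F$ satisfies
$$\Pr_x\big(\|\varphi(x)-Ux\|\le0.6\big)<2e^{-n/20}.$$
By (R2), a newly revealed input is independent of the keys and of the past. A light hit requires $\|\varphi(x)-Ux\|\le0.6$ for some $\varphi\in\mathcal F'$. So the probability of any light hit in the window is at most
$$e^{-Nn/800}+2Pw\,e^{-n/40}.\tag{14}$$

**Few heavy samples have $\zeta=1$.** In part (ii) we have $k\ge Q$, so there are no heavy samples. In part (i), (12) bounds their number by
$$\frac{Pw}{k+1}\le\min\Big\{Pw,\frac{P\Lambda w^2}{cn}\Big\}\le\frac{B'}{64}.$$
A sample's coin $\zeta$ affects nothing until the sample completes, by which time it has already been classified. The coins of successive heavy samples are therefore independent $\mathrm{Bernoulli}(p)$ variables. Their sum is dominated by a binomial variable of mean at most $n/64$. It exceeds $n/8$ with probability at most
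$$(e/8)^{n/8}\le e^{-n/8}.\tag{15}$$

**Few revealed values do not suffice to hit $V$.** At the start of a cycle, let $E$ be the span of the inputs of the completed samples that hit $U$, had $\zeta=1$, and were answered using $\ell_{j+2}$. By Lemma 5(e), the hybrid run has depended on $V$ only through adaptively chosen values $Vx$ with $x\in E$. Given these values and all randomness other than $V$, the matrix $V$ is uniform subject to its restriction to $E$.

The vector $z''$ computed in the current cycle uses no further information about $V$. The new input is independent of $E$. So while $\dim E\le n/8$, (F2) and (F3) bound the probability that a sample hits $V$ by $e^{-n/20}+e^{-N/20}$. Over the window, such a hit has probability at most
$$2Pw\,e^{-n/20}.\tag{16}$$

**Combining the bounds.** On $\mathcal G$, no sample that passed stage 2 by time $t_j$ hits $U$ or $V$. Outside the events in (14) and (15), we therefore have $\dim E\le n/8$ throughout the window. Outside the event in (16) as well, no sample hits $V$ by time $t_j+w$. Since $N\ge40$, the three probabilities sum to at most $6Pw\,e^{-n/40}$. ∎

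### 4. Completing the proof

If $w\ge1$, then $n\ge C_2\Lambda-1$. For large $C_2$, the failure probabilities in Lemma 6 sum to at most $0.05$ over the $T$ cells. If $w=0$, the lemma is not needed.

Thus, with probability at least $0.9$, the event $\mathcal G$ holds and, by (13), every triple $(j,j+1,j+2)$ of Lemma 5(d) satisfies
$$t_{j+2}\ge t_{j-1}+M+w+1 .$$
The $T$ triples are disjoint and precede key $\nu$. Hence $t_{\nu-1}>\bar t$, and the true execution coincides with run $\nu-1$. Its output misses key $\nu$, so Lemma 5(c) gives $\|\nabla f(\hat W)\|^2>\varepsilon$. ∎
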